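\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{\bf Hierarchic control for fourth order parabolic cascades with disjoint control and coupling regions in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a cascade of fourth order parabolic equations controlled through its first equation. The coefficients are independent of time, the diagonal ones are equal, and the couplings between consecutive equations have a sign. In dimensions two and three we prove null controllability in every time, wherever the control and coupling regions lie. They may be arbitrary disjoint nonempty open subsets of a smooth bounded domain, with no geometric control condition. If the diagonal coefficient is constant, sets of positive measure suffice and convex domains are also allowed. We deduce Stackelberg--Nash null controllability for any number of followers acting and observing on arbitrary sets, provided that their controls carry large penalties and a weight which blows up at the final time. The proof derives observability from a stationary resolvent estimate, without any hypothesis on the spacing of the eigenvalues. Our sign condition admits nonlocal couplings, and in this class the restriction on the dimension is optimal: for every $N\ge4$, null controllability fails in some convex domain for a coupling equal to the identity plus an arbitrarily small integral operator.
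\end{abstract}

\section{Introduction and main results}

Throughout, $\Omega\subset\mathbb R^N$ $(N\ge2)$ is a bounded domain which is of class $C^\infty$ or convex. Given $T>0$, write $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Fix integers $n\ge2$, $m\ge1$ and measurable subsets $\omega,\omega_i,O_{i,d}$ $(1\le i\le m)$ of $\Omega$. We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_{1,t}+\Delta^2y_1+\sum_{k}a_{1k}y_k=g\chi_\omega+\sum_{i}h_i\chi_{\omega_i}&\text{in }Q,\\[2mm]
y_{j,t}+\Delta^2y_j+\sum_{k}a_{jk}y_k=0&\text{in }Q,\ 2\le j\le n,\\[2mm]
y=\Delta y=0&\text{on }\Sigma,\\[2mm]
y(0)=y^0\in H:=L^2(\Omega)^n,
\end{array}\right.
\end{equation}
with leader $g\in L^2(\omega\times(0,T))$ and followers $h_1,\dots,h_m$. The operator $\Delta^2$ with these boundary conditions is the square $A$ of the Dirichlet Laplacian. The entries of $V=(a_{jk})$ are real bounded operators on $L^2(\Omega)$, independent of $t$. The main case is that of multiplications by functions in $L^\infty(\Omega)$.

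The cost functionals of the leader and of the followers are
\[
J(g)=\frac12\int_{\omega\times(0,T)}|g|^2dxdt,
\]
\[
J_i(g;h)=\frac{\alpha_i}2\int_{O_{i,d}\times(0,T)}|y-y_d^i|^2dxdt+\frac{\mu_i}2\int_{\omega_i\times(0,T)}\rho_*^2|h_i|^2dxdt .
\]
Here $\alpha_i,\mu_i>0$, $y_d^i\in L^2(O_{i,d}\times(0,T))^n$, and $\rho_*(t)=\exp((T-t)^{-\gamma})$ with $\gamma>0$. A control $h_i$ is admissible if $\rho_*h_i\in L^2(\omega_i\times(0,T))$.

\begin{definition}
An admissible $\bar h=(\bar h_1,\dots,\bar h_m)$ is a Nash equilibrium associated with $g$ if each $\bar h_i$ minimizes $J_i$ when $g$ and the other $\bar h_j$ are kept fixed.
\end{definition}

Let $\cC(T)\in(0,\infty]$ be the cost of null controllability without followers. It is the least constant such that, when all $h_i=0$, every $y^0$ can be driven to $y(T)=0$ with $\|g\|_{L^2}\le\cC(T)\|y^0\|$. We make the following assumptions.
\begin{itemize}
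\item[(H1)] $a_{jk}=0$ for $k>j$, and $a_{11}=\dots=a_{nn}=q\in L^\infty(\Omega)$.
\item[(H2)] There are $a_0>0$, signs $\epsilon_j=\pm1$ and sets $G_j\subset\Omega$ such that
\[
\epsilon_j\,(a_{j,j-1}v,v)_{L^2(\Omega)}\ge a_0\|v\|^2_{L^2(G_j)},\qquad v\in L^2(\Omega),\ 2\le j\le n.
\]
\item[(H3)] One of the following holds.
\begin{itemize}
\item[(a)] $q$ is constant, and $\omega,G_2,\dots,G_n$ have positive measure. We then set $\beta=1$.
\item[(b)] $\Omega$ is of class $C^\infty$, and $\omega,G_2,\dots,G_n$ are nonempty and open. We then set $\beta=4/3$.
\end{itemize}
\end{itemize}
Nothing is assumed about the relative position of the sets. In particular, (H1)--(H3) hold for
\begin{equation}\label{model}
y_{1,t}+\Delta^2y_1=g\chi_\omega,\qquad y_{2,t}+\Delta^2y_2+a(x)y_1=0
\end{equation}
whenever $|\omega|>0$ and $a\in L^\infty(\Omega)$ satisfies $a\ge0$, $a\not\equiv0$.

Our main result is the following.

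\begin{theorem}\label{t1}
Let $N\in\{2,3\}$ and assume (H1)--(H3). Put $p=N-1+\beta$ and let $\gamma>p/(4-p)$.
\begin{itemize}
\item[(i)] Without followers, system \eqref{sys} is null controllable in every time, and
\begin{equation}\label{cost}
\cC(T)\le\exp(CT^{-\gamma}),\qquad 0<T\le1 .
\end{equation}
\item[(ii)] For every $T>0$ there is $\mu_0>0$ such that the following holds when all $\mu_i\ge\mu_0\alpha_i$. For all $y^0$ and $y_d^i$, every $g$ has a unique Nash equilibrium $\bar h(g)$. There exist leaders with $y(T;g,\bar h(g))=0$, and exactly one of them minimizes $J$.
\end{itemize}
\end{theorem}

Part (i) follows from a criterion which needs no structure on $V$. Write
\[
P=A+V^*,\qquad B\psi=\chi_\omega\psi_1,\qquad \langle z\rangle=1+|z|.
\]
Spaces are complexified whenever a complex parameter occurs.

\begin{theorem}\label{t2}
Let $N\in\{2,3\}$, let $V$ be any bounded operator on $H$, and let $1\le\beta<5-N$. Suppose that
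\begin{equation}\label{haut}
\|\psi\|\le\exp\big(C\langle z\rangle^{\beta/4}\big)\big(\|(P-z)\psi\|+\|B\psi\|\big),\qquad z\in\mathbb C,\ \psi\in D(P).
\end{equation}
Then \eqref{cost} holds for every $\gamma>p/(4-p)$, where $p=N-1+\beta$.
\end{theorem}

Under (H1), (H2) and (H3)(a), both the bound $N\le3$ and the exponent $N/(4-N)$ are optimal.

\begin{theorem}\label{t3}
For every $N\ge2$ there are a bounded convex domain $\Omega$ and a ball $\omega\subset\Omega$ with the following property. For each $\delta\in(0,1)$ there is a kernel $K$ with $\|K\|_{L^2(\Omega\times\Omega)}\le\delta$ such that, for $n=2$ and
\[
a_{11}=a_{12}=a_{22}=0,\qquad a_{21}v=v+\int_\Omega K(\cdot,x')v(x')\,dx',
\]
one has
\begin{itemize}
\item[(i)] $\cC(T)=\infty$ for all $T>0$, if $N\ge4$;
\item[(ii)] $\cC(T)\ge\exp(cT^{-N/(4-N)})$ for some $c>0$ and all small $T$, if $N\le3$.
\end{itemize}
\end{theorem}

Hierarchic control goes back to Lions \cite{Lions}. Stackelberg--Nash null controllability was obtained in \cite{AFS} for the heat equation, in \cite{HTP} for second order systems, and in \cite{YL} for a fourth order equation. Our starting point is the paper of Li and Zhang \cite{LZ} on \eqref{sys} with $n=m=2$. They require a common observation set $O_d$ which meets $\omega$, and $\pm a_{21}\ge a_0$ on $(O_d\cap\omega)\times(0,T)$. Such an overlap is what allows the unobserved components to be eliminated from a Carleman estimate; see also \cite{GBT}.

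Much less is known when the coupling vanishes on $\omega$. For heat cascades, Kavian and de Teresa \cite{KT} proved approximate controllability under a sign condition. Null controllability has been studied in detail in one dimension, where couplings which change sign can produce a minimal time \cite{RT,ABGT,LPT}, and the moment method reaches certain product geometries \cite{BO}. In general domains, the results of Alabau-Boussouira \cite{A1,A2} and of Alabau-Boussouira and L\'eautaud \cite{AL} are deduced from wave equations. They need geometric control conditions on both the control region and the coupling regions. To our knowledge, Theorem \ref{t1}(i) is the first null controllability result for a parabolic cascade in general multidimensional domains which covers every nontrivial coupling of one sign and every control region.

Resolvent conditions such as \eqref{haut} were studied in \cite{DM,ABGM}. Estimates of this type are necessary for null controllability, but not sufficient in general. The block moment method \cite{BBM} treats groups of eigenvalues of bounded size. Buffe and Duca \cite{BD} allow unbounded groups, for scalar controls and distinct eigenvalues with a lower bound on their gaps.

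Here the eigenvalues may be multiple or arbitrarily close. We apply \eqref{haut} once for each eigenvalue of a group, along the factors of the characteristic polynomial. At frequency $R$, the remainder in Weyl's law limits a group to about $R^{N-1}$ eigenvalues. Up to logarithms, the total loss is therefore $\exp(R^{N-1+\beta})$, and the dissipation $\exp(-TR^4)$ overcomes it. This is where the fourth order matters: the argument gives nothing for heat equations with $N\ge2$.

Theorem \ref{t1} does not contain the theorem of \cite{LZ}, which allows a full time-dependent matrix and a weight that is less singular at $T$. For disjoint regions, however, the sign, the equality of the diagonal coefficients and the independence of time cannot simply be dropped (Remark \ref{r:nec}). The coupling in Theorem \ref{t3} is nonlocal. For \eqref{model} with $N\ge4$ we prove null controllability in balls and cubes (Remark \ref{r:ball}), and leave general domains open.

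Section 2 treats the Nash equilibrium, and Section 3 reduces part (ii) of Theorem \ref{t1} to part (i). The estimate \eqref{haut} for cascades is proved in Section 4. Theorems \ref{t2} and \ref{t1} are proved in Section 5, and Theorem \ref{t3} in Section 6.

\section{Nash equilibrium}

The argument of this section is standard; compare \cite{AFS,LZ}. We use the variables $k_i=\rho_*h_i$, so that $k=(k_i)$ ranges over $\mathcal H=\prod_iL^2(\omega_i\times(0,T))$. Given $(g,k)$, let $y$ solve \eqref{sys} and let $\varphi^i$ solve
\begin{equation}\label{phi}
-\varphi^i_t+P\varphi^i=\alpha_i(y-y_d^i)\chi_{O_{i,d}},\qquad\varphi^i(T)=0 .
\end{equation}
Define $\Phi(g,k)\in\mathcal H$ by $\Phi_i(g,k)=-\mu_i^{-1}\rho_*^{-1}\varphi^i_1\chi_{\omega_i}$. This map is affine. Since $\rho_*\ge1$, the energy estimates for \eqref{sys} and \eqref{phi} give
\begin{equation}\label{lip}
\|\Phi(g,k)-\Phi(g',k')\|\le C\max_i\frac{\alpha_i}{\mu_i}\,\big(\|g-g'\|+\|k-k'\|\big),
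\end{equation}
where $C$ depends only on $T$, $m$ and $\|V\|$.

\begin{proposition}\label{p:nash}
The controls $h_i=\rho_*^{-1}k_i$ form a Nash equilibrium if and only if $k=\Phi(g,k)$, that is,
\[
h_i=-\mu_i^{-1}\rho_*^{-2}\varphi_1^i\chi_{\omega_i},\qquad1\le i\le m.
\]
If all $\mu_i/\alpha_i$ are large enough, the equilibrium exists, is unique, and is a continuous affine function of $g$.
\end{proposition}

\begin{proof}
The functional $J_i$ is strictly convex and quadratic in $k_i$. Let $\hat y$ be the variation of the state caused by a variation $\hat k_i$. Multiplying \eqref{phi} by $\hat y$, we find that the derivative of $J_i$ in this direction is
\[
\alpha_i\int_{O_{i,d}\times(0,T)}(y-y^i_d)\cdot\hat y+\mu_i\int_{\omega_i\times(0,T)}k_i\hat k_i
=\int_{\omega_i\times(0,T)}(\rho_*^{-1}\varphi_1^i+\mu_ik_i)\hat k_i .
\]
This proves the first assertion. The second follows from \eqref{lip} and the contraction principle.
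\end{proof}

\section{Reduction of the null controllability problem}

The function $\cC$ is nonincreasing. By duality (see \cite[Chapter 11]{TW}), $\cC(T)$ is the best constant in
\begin{equation}\label{obs}
\|e^{-TP}\phi\|\le\cC(T)\Big(\int_0^T\|Be^{-tP}\phi\|^2dt\Big)^{1/2},\qquad\phi\in H.
\end{equation}
We regard the followers as source terms which decay at $T$, in the spirit of \cite{LTT}.

\begin{proposition}\label{p:red}
Suppose that $\cC(\tau)\le\exp(C\tau^{-\gamma'})$ for $0<\tau\le1$, with some $\gamma'<\gamma$. Then the conclusion of Theorem \ref{t1}(ii) holds.
\end{proposition}

\begin{proof}
The hypothesis implies $\cC(T-t)\le C\rho_*(t)$ on $[0,T)$. Let $\psi(t)=e^{-(T-t)P}\phi$. Applying \eqref{obs} on $(t,T)$ for each $t$, we obtain
\begin{equation}\label{wobs}
\|\psi(0)\|^2+\sum_i\int_{\omega_i\times(0,T)}\rho_*^{-2}|\psi_1|^2dxdt\le C\int_{\omega\times(0,T)}|\psi_1|^2dxdt .
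\end{equation}
Write $y(T)=\mathcal L_0g+\mathcal L_1(y^0,k)$, with bounded linear maps $\mathcal L_0,\mathcal L_1$. Then \eqref{wobs} says that $\|\mathcal L_1^*\phi\|^2\le C\|\mathcal L_0^*\phi\|^2$. By Douglas' lemma \cite[Proposition 12.1.2]{TW}, there is a bounded linear map $\mathcal G$ with $\mathcal L_0\mathcal G=-\mathcal L_1$.

By \eqref{lip}, the map $k\mapsto\Phi(\mathcal G(y^0,k),k)$ is a contraction when all $\mu_i/\alpha_i$ exceed a number independent of $y^0$ and $y_d^i$. Let $k$ be its fixed point and put $g=\mathcal G(y^0,k)$. Then $\rho_*^{-1}k=\bar h(g)$ by Proposition \ref{p:nash}, and $y(T)=0$. Thus the leaders with $y(T;g,\bar h(g))=0$ form a nonempty closed affine subspace. It has a unique element of least norm.
\end{proof}

\section{Resolvent estimate for the coupled fourth order system}

In this section $N\ge2$ is arbitrary. We recall two known inequalities.

The first is the spectral inequality of Lebeau and Robbiano \cite{LR}, in the form proved in \cite{AEWZ}. It holds in Lipschitz, locally star-shaped domains, which include smooth and convex ones. If $G\subset\Omega$ has positive measure and $u$ is a combination of Dirichlet eigenfunctions of $-\Delta$ with eigenvalues at most $R^2$, then
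\begin{equation}\label{spec}
\|u\|\le Ce^{CR}\|u\|_{L^2(G)} .
\end{equation}

The second is part of the Carleman estimate of Guerrero and Kassab \cite{GK}, also recalled in \cite[Lemma 4.1]{LZ}. Let $\Omega$ be smooth and let $G$ be nonempty and open. There are positive $\sigma_0,\xi_0\in C(\overline\Omega)$ such that, with $(\sigma,\xi)=(\sigma_0,\xi_0)/\sqrt{t(1-t)}$,
\begin{equation}\label{carl}
\int_0^1\!\!\int_\Omega e^{-2s\sigma}(s\xi)^6|\varphi|^2\le C\int_0^1\!\!\int_Ge^{-2s\sigma}(s\xi)^7|\varphi|^2+C\int_0^1\!\!\int_\Omega e^{-2s\sigma}|f|^2
\end{equation}
for all large $s$ and all solutions of $-\varphi_t+A\varphi=f$ with $f$ and $\varphi(1)$ in $L^2$.

\begin{lemma}\label{l:scal}
Suppose either that $q$ is constant, $|G|>0$ and $\beta=1$, or that $\Omega$ is smooth, $q\in L^\infty(\Omega;\mathbb C)$, $G$ is nonempty and open, and $\beta=4/3$. Then, with $\kappa=\exp(C\langle z\rangle^{\beta/4})$,
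\begin{equation}\label{scal}
\|u\|\le\kappa\big(\|(A+q-z)u\|+\|u\|_{L^2(G)}\big),\qquad z\in\mathbb C,\ u\in D(A).
\end{equation}
\end{lemma}

\begin{proof}
In the first case, let $R^4=\langle z\rangle+|q|$. Write $u=u'+u''$, where $u'$ is the projection on the eigenvalues of $A$ not exceeding $R^4$. Then $\|u''\|\le\|(A+q-z)u\|$, and \eqref{spec} gives $\|u'\|\le Ce^{CR}(\|u\|_{L^2(G)}+\|u''\|)$.

In the second case, apply \eqref{carl} to $\varphi(x,t)=u(x)$. We have
\[
|f|^2\le2|(A+q-z)u|^2+C\langle z\rangle^2|u|^2.
\]
The last term is absorbed if $s=C'\langle z\rangle^{1/3}$ with $C'$ large. The weights on the right of \eqref{carl} are bounded uniformly in $s$, and the weight on the left is at least $e^{-Cs}$ for $1/4\le t\le3/4$. This gives \eqref{scal}.
\end{proof}

The next proof is a quantitative form of the positivity argument used for approximate controllability in \cite{KT}.

\begin{proposition}\label{p:haut}
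Under (H1)--(H3), estimate \eqref{haut} holds with the value of $\beta$ given in (H3).
\end{proposition}

\begin{proof}
The operator $A_q=A+q$ is self-adjoint, and $(P\psi)_j=A_q\psi_j+\sum_{k>j}a_{kj}^*\psi_k$. Let $\|\psi\|=1$, and put
\[
\varepsilon=\|(P-z)\psi\|+\|B\psi\|,\qquad\varepsilon_j=\varepsilon+\sum_{k>j}\|\psi_k\|\quad(0\le j\le n).
\]
We need a lower bound for $\varepsilon$, so we may assume $\varepsilon\le1$. Then all $\varepsilon_j\le n+1$. Choose $\kappa$ so that \eqref{scal} holds for each of the sets $\omega,G_2,\dots,G_n$.

For $2\le j\le n$, the functions
\[
F=(A_q-z)\psi_j,\qquad F'=(A_q-z)\psi_{j-1}+a_{j,j-1}^*\psi_j
\]
have norms at most $C\varepsilon_j$. Self-adjointness gives $\|(A_q-\bar z)\psi_j\|=\|F\|$ and
\[
(a_{j,j-1}^*\psi_j,\psi_j)=(F',\psi_j)-(\psi_{j-1},(A_q-\bar z)\psi_j).
\]
Taking real parts and using (H2), we get $\|\psi_j\|_{L^2(G_j)}^2\le C\varepsilon_j$. By \eqref{scal}, $\|\psi_j\|\le C\kappa\,\varepsilon_j^{1/2}$.

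This bound also holds for $j=1$, by \eqref{scal} with $G=\omega$. Hence $\varepsilon_{j-1}\le C\kappa\,\varepsilon_j^{1/2}$ for $1\le j\le n$. Since $\varepsilon_0\ge1$ and $\varepsilon_n=\varepsilon$, iteration yields $1\le(C\kappa)^2\varepsilon^{2^{-n}}$. This is \eqref{haut}.
\end{proof}

\begin{remark}\label{r:nec}
Let $\phi_1>0$ be the first Dirichlet eigenfunction, with $A\phi_1=\Lambda_1\phi_1$. Suppose that $\theta=(\varrho^2-|x-x_0|^2)_+^6$ is supported in $\Omega\setminus\overline\omega$. Take $n=2$ and
\[
a_{11}=c,\qquad a_{12}=a_{22}=0,\qquad a_{21}=\big(\Delta^2\theta+(c-\Lambda_1)\theta\big)/\phi_1 .
\]
Then $(-\theta,\phi_1)$ is an eigenvector of $P$ in $\ker B$, so \eqref{obs} fails. For $c=0$ this shows that a nonzero coupling is not enough. For large $c$ we have $a_{21}\ge0$, because $\Delta^2\theta\ge0$ near the boundary of the support. Thus unequal diagonal coefficients cannot be allowed in general. Finally, replacing $y_1$ by $e^{ct}y_1$ gives an uncontrollable system with zero diagonal and the nonnegative time-dependent coupling $e^{-ct}a_{21}$.
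\end{remark}

\section{Observability of the coupled fourth order parabolic system}

We now assume the hypotheses of Theorem \ref{t2}. We follow the Lebeau--Robbiano strategy \cite{LR}, with Riesz projections as in \cite{Le} and the telescoping argument of \cite{Mi}. The new step is Proposition \ref{p:low}.

\subsection{Groups of eigenvalues}

In a bounded Lipschitz domain, the number of Dirichlet eigenvalues of $-\Delta$ below $r^2$, counted with multiplicity, is
\begin{equation}\label{weyl}
c_\Omega r^N+O(r^{N-1}\log r),\qquad r\to\infty .
\end{equation}
This is Courant's remainder estimate; see \cite{NS}. Hence $[r^4,(r+1)^4]$ contains $O(r^{N-1}\log r)$ eigenvalues of $A$, whereas its length exceeds $4r^3$.

Put $b=\|V\|+1$. Since $N\le3$, there is an integer $r_0\ge2$ such that, for each integer $r\ge r_0$, we can choose
\[
s_r\in(r^4,(r+1)^4)\quad\text{with}\quad\dist(s_r,\spec A)\ge b.
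\]
Set $s_{r_0-1}=-b$, and define the rectangles
\[
\cR_r=\{z:\ s_{r-1}\le\operatorname{Re}z\le s_r,\ |\operatorname{Im}z|\le b\},\qquad r\ge r_0.
\]
If $\dist(z,\spec A)\ge b$, a Neumann series gives
\begin{equation}\label{res}
\|(z-A-\vartheta V^*)^{-1}\|\le1,\qquad0\le\vartheta\le1 .
\end{equation}
This applies on each $\partial\cR_r$ and outside $\bigcup_r\cR_r$. In particular, $\dist(\partial\cR_r,\spec P)\ge1$.

Let $\Pi_r$ be the Riesz projection of $P$ for $\cR_r$, and let $H_r$ be its range. For an integer $R\ge r_0$, let $\Pi_{\le R}=\sum_{r\le R}\Pi_r$, with range $E_R$. By \eqref{res}, the Riesz projections of $A+\vartheta V^*$ are norm continuous in $\vartheta$, so their ranks are constant. Thus \eqref{weyl} gives
\begin{equation}\label{dim}
n_r:=\dim H_r\le Cr^{N-1}\log r,\qquad M:=\dim E_R\le CR^N .
\end{equation}
If $F$ is holomorphic near $\cR_r$, Cauchy's formula and \eqref{res} yield
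\begin{equation}\label{calc}
\|F(P|_{H_r})\|\le Cr^4\max_{\partial\cR_r}|F| .
\end{equation}
Similarly, $e^{-tP}(I-\Pi_{\le R})$ is the integral of $(2\pi i)^{-1}e^{-tz}(z-P)^{-1}$ along the boundary of the half-strip $\{\operatorname{Re}z\ge s_R,\ |\operatorname{Im}z|\le b\}$. Therefore
\begin{equation}\label{decay}
\|e^{-tP}(I-\Pi_{\le R})\|\le Ct^{-1}e^{-tR^4},\qquad0<t\le1 .
\end{equation}

\subsection{Low frequencies}

\begin{proposition}\label{p:low}
For $R\ge r_0$, $0<\tau\le1$ and $\phi\in E_R$,
\[
\|e^{-\tau P}\phi\|\le\exp\big(CR^p\log(R/\tau)\big)\int_0^\tau\|Be^{-tP}\phi\|\,dt .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a discrete form of \eqref{haut}.} Let $\ell=\tau/(C_1R^4)$, with $C_1$ so large that $(M+1)\ell\le\tau$ and $\ell|z|\le1/2$ on $\bigcup_{r\le R}\cR_r$. Put $S=e^{-\ell P}$. Since $\operatorname{Re}e^{-\zeta}\ge1/2$ for $|\zeta|\le1/2$, integration along a segment gives
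\[
|e^{-\ell z}-e^{-\ell w}|\ge\frac\ell2|z-w|,\qquad z,w\in\bigcup_{r\le R}\cR_r .
\]
Let $r\le R$ and $v\in H_r$, and let $w$ be an eigenvalue of $P|_{E_R}$. Put $L=CR^4/\ell\ge1$. If $w\notin\cR_r$, then \eqref{calc} with $F(z)=(e^{-\ell z}-e^{-\ell w})^{-1}$ gives
\begin{equation}\label{out}
\|v\|\le L\|(S-e^{-\ell w})v\| .
\end{equation}
If $w\in\cR_r$, we take $F(z)=(z-w)/(e^{-\ell z}-e^{-\ell w})$ and get $\|(P-w)v\|\le L\|(S-e^{-\ell w})v\|$. Together with \eqref{haut}, this gives
\begin{equation}\label{in}
\|v\|\le\kappa\big(L\|(S-e^{-\ell w})v\|+\|Bv\|\big),\qquad\kappa=e^{CR^\beta}.
\end{equation}

\emph{Step 2: removing the eigenvalues one at a time.} Fix $r\le R$ with $n_r>0$. List the eigenvalues $w_1,\dots,w_M$ of $P|_{E_R}$ with algebraic multiplicity, so that those in $\cR_r$ come last. Put $k_0=M-n_r$ and
\[
\phi_0=\phi,\qquad\phi_k=(S-e^{-\ell w_k})\phi_{k-1},\qquad\mathcal O=\sum_{j=0}^M\|BS^j\phi\| .
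\]
By the Cayley--Hamilton theorem on each group, $\phi_k\in H_r$ for $k\ge k_0$, and $\phi_M=0$. Expanding the products and using $1+e^{1/2}<3$, we get $\|B\phi_k\|\le3^M\mathcal O$ for all $k$.

Applying \eqref{out} to $\Pi_r\phi_0,\dots,\Pi_r\phi_{k_0-1}$ gives
\[
\|\Pi_r\phi\|\le L^{k_0}\|\phi_{k_0}\|.
\]
For $k_0\le k<M$, \eqref{in} gives $\|\phi_k\|\le\kappa L\|\phi_{k+1}\|+\kappa3^M\mathcal O$. Since $\phi_M=0$, it follows that
\[
\|\phi_{k_0}\|\le n_r(\kappa L)^{n_r}3^M\mathcal O.
\]
The essential point is that $\kappa$ occurs only $n_r$ times. We sum over $r$ and use \eqref{dim} and $N\le p$:
\begin{equation}\label{disc}
\|\phi\|\le M(3L)^M\kappa^{\max_{r\le R}n_r}\,\mathcal O\le\exp\big(CR^p\log(R/\tau)\big)\sum_{j=0}^M\|Be^{-j\ell P}\phi\| .
\end{equation}

\emph{Step 3: averaging.} For $0<t<\ell$ we have $\|e^{-\tau P}\phi\|\le e^{\|V\|}\|e^{-tP}\phi\|$. Apply \eqref{disc} to $e^{-tP}\phi$ and integrate over $t\in(0,\ell)$. The sum becomes an integral over $(0,(M+1)\ell)\subset(0,\tau)$, and the factor $1/\ell$ is absorbed in the exponential.
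\end{proof}

\subsection{Proofs of Theorems \ref{t2} and \ref{t1}}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $p'=4\gamma/(1+\gamma)$, so that $p<p'<4$ and $\gamma=p'/(4-p')$. Let $\psi(t)=e^{-tP}\phi$ with $\phi\in H$. Let $0<\tau\le1$ and $R\ge\max(r_0,\tau^{-1/4})$.

Apply Proposition \ref{p:low} to $\Pi_{\le R}\psi$ on $(\tau/2,\tau)$, and estimate $(I-\Pi_{\le R})\psi$ on $[\tau/2,\tau]$ by \eqref{decay}. Since $R^p\log(2R/\tau)\le CR^{p'}$ and $1/\tau\le R^4$, we obtain
\begin{equation}\label{step}
e^{-C_2R^{p'}}\|\psi(\tau)\|\le\int_0^\tau\|B\psi\|\,dt+e^{-\tau R^4/2}\|\psi(0)\|,
\end{equation}
with $C_2$ independent of $R$, $\tau$ and $\phi$.

Let $\Theta=\max(r_0^4,2^{5+\gamma}C_2)$ and choose $R=\lceil(\Theta/\tau)^{1/(4-p')}\rceil$. This choice is allowed, and
\[
R^{p'}\le16\,\Theta^\gamma\tau^{-\gamma},\qquad\tau R^4\ge\Theta^{1+\gamma}\tau^{-\gamma}.
\]
With $f(\tau)=\exp(-16C_2\Theta^\gamma\tau^{-\gamma})$, \eqref{step} therefore implies
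\[
f(\tau)\|\psi(\tau)\|-f(\tau/2)\|\psi(0)\|\le\int_0^\tau\|B\psi\|\,dt .
\]
Let $T\le1$ and $t_k=2^{-k}T$. On the interval $[t_{k+1},t_k]$, of length $t_{k+1}$, this inequality reads
\[
f(t_{k+1})\|\psi(t_k)\|-f(t_{k+2})\|\psi(t_{k+1})\|\le\int_{t_{k+1}}^{t_k}\|B\psi\|\,dt .
\]
Summing over $k\ge0$, we get $f(T/2)\|\psi(T)\|\le\int_0^T\|B\psi\|\,dt$. By the Cauchy--Schwarz inequality and \eqref{obs}, this proves \eqref{cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We have $1\le\beta\le4/3<5-N$. Hence Proposition \ref{p:haut} and Theorem \ref{t2} give (i). Applying (i) with an exponent $\gamma'\in(p/(4-p),\gamma)$, and then Proposition \ref{p:red}, gives (ii).
\end{proof}

\begin{remark}\label{r:ball}
Under (H1), (H2) and (H3)(a), Theorem \ref{t1} also holds in balls and cubes of any dimension, with $p=2$.

Indeed, $(P-z)^{-1}$ is then a sum of products containing at most $n$ resolvents of $A+q$, so its poles have order at most $n$. In Step 2 above it suffices to list each distinct eigenvalue $n$ times, with $n_r$ and $M$ now denoting the lengths of the lists. The choice of $s_r$ also involves only distinct eigenvalues.

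In the unit cube, the eigenvalues of $-\Delta$ are integer multiples of $\pi^2$. In the unit ball, their square roots are zeros of $J_{l+N/2-1}$, $l\ge0$; the zeros of each such function exceed its order and are more than $3$ apart. In both cases $[r^4,(r+1)^4]$ contains $O(r)$ distinct eigenvalues of $A$, and the proof proceeds as for $N=2$.
\end{remark}

\section{Optimality of the restriction on the dimension}

We first construct a large family of eigenfunctions which are very small on a fixed open set and have well separated eigenvalues. Let
\[
\cI=\{\iota=(l,s_0,\dots,s_{N-2})\in\mathbb Z^N:\ 1\le s_0,\dots,s_{N-2}\le l\}.
\]
We write $l$ and $l'$ for the first entries of $\iota$ and $\iota'$.

\begin{lemma}\label{l:dom}
There are a bounded convex domain $\Omega$, a ball $\omega$, a real $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on $\omega$, and real orthonormal eigenfunctions $Au_\iota=\Lambda_\iota u_\iota$ $(\iota\in\cI)$, such that
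\begin{gather}
l^4\le\Lambda_\iota\le Cl^4,\qquad\|\zeta u_\iota\|_{H^4(\Omega)}\le Cl^42^{-l},\label{small}\\
|\Lambda_\iota-\Lambda_{\iota'}|\ge c\max(l,l')^{-2N-2}\qquad(\iota\ne\iota').\label{sep}
\end{gather}
\end{lemma}

\begin{proof}
For $\mathbf b=(b_0,\dots,b_{N-2})\in[1,2]^{N-1}$, let $\Omega$ be the product of the plane sector $\{0<r<1,\ 0<\theta<\pi/b_0\}$ and the intervals $(0,\pi/\sqrt{b_i})$, $1\le i\le N-2$. Given $\iota$, put $\nu=b_0l$ and let $j$ be the $s_0$-th positive zero of the Bessel function $J_\nu$. Let $u_\iota$ be the normalization of
\[
J_\nu(jr)\sin(\nu\theta)\prod_{i\ge1}\sin(s_i\sqrt{b_i}\,x_i).
\]
Then $\Lambda_\iota=\lambda_\iota^2$, where $\lambda_\iota=j^2+\sum_{i\ge1}b_is_i^2$.

\emph{Size.} The number $j^2$ is the $s_0$-th Dirichlet eigenvalue of $-\partial_r^2+(\nu^2-\frac14)r^{-2}$ on $(0,1)$. Comparison with the interval $(1/2,1)$ gives $j^2\le4\pi^2s_0^2+4\nu^2$. With the classical bound $j>\nu$, we get $\nu<j<7\nu$. This proves the first part of \eqref{small}.

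Let $Z(r)=J_\nu(jr)$, which is positive for $0<r\le1/14$. The function $w=rZ'/Z$ satisfies
\[
w(0+)=\nu,\qquad rw'=\nu^2-j^2r^2-w^2.
\]
The right side is positive when $w=\nu/2$ and $r\le1/14$. So $w>\nu/2$ on $(0,1/14]$, and $Z(r)\le2^{-\nu}Z(4r)$ for $r\le1/56$. Hence $\|u_\iota\|_{L^2(U)}\le2^{-l}$, where $U=\Omega\cap\{r<1/56\}$. Choose a ball $\omega\Subset U$ and $\zeta\in C_c^\infty(U)$ equal to $1$ on $\omega$. Interior estimates for $-\Delta u_\iota=\lambda_\iota u_\iota$ give the second part of \eqref{small}.

\emph{Separation.} We claim that, for $\iota\ne\iota'$, $l'\le l$ and $0<\varepsilon<1$,
\begin{equation}\label{meas}
\big|\{\mathbf b:\ |\lambda_\iota-\lambda_{\iota'}|\le\varepsilon\}\big|\le Cl\varepsilon .
\end{equation}
If $s_i\ne s_i'$ for some $i\ge1$, the difference is affine in $b_i$ with slope of modulus at least $1$, and \eqref{meas} follows. Otherwise $\lambda_\iota-\lambda_{\iota'}=j^2-j'^2$. If moreover $l=l'$, then $|j-j'|\ge\pi$ and the set is empty.

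There remains the case $l'<l$. Watson's formula \cite[\S15.6]{Wa} states that
\[
\frac{dj}{d\nu}=2j\int_0^\infty K_0(2j\sinh t)e^{-2\nu t}dt,
\]
where $K_0$, and $K_1=-K_0'$ below, are the modified Bessel functions. It gives
\[
b_0\,\partial_{b_0}\log j=W(\nu,j):=\int_0^\infty K_0(X)e^{-t}dt,\qquad X=2j\sinh\frac t{2\nu}.
\]
Regarding $\nu$ and $j$ as independent variables, we have
\[
-j\,\partial_jW=\int_0^\infty XK_1(X)e^{-t}dt,\qquad
\nu\,\partial_\nu W=\int_0^\infty XK_1(X)\,\frac t{2\nu}\coth\frac t{2\nu}\;e^{-t}dt .
\]
The function $XK_1(X)$ is positive and decreases from $1$. Hence $|j\,\partial_jW|\le1$. If $\nu\ge1$ and $j\le7\nu$, then $X\le8$ for $t\le1$, so that $\nu\,\partial_\nu W\ge c_0$ for an absolute constant $c_0>0$.

Let $d(b_0)=\log j-\log j'$. Since $j'<7\nu'$, these bounds give
\[
b_0d'=[W(\nu,j)-W(\nu,j')]+[W(\nu,j')-W(\nu',j')]\ge-|d|+c_0\log\frac l{l'}\ge-|d|+\frac{c_0}l .
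\]
In proving \eqref{meas} we may assume $\varepsilon\le c_0/(2l)$. Then $d'\ge c_0/(4l)$ wherever $|d|\le\varepsilon$. So $d$ crosses the levels $\pm\varepsilon$ only upwards, and $\{|d|\le\varepsilon\}$ is an interval of length at most $8l\varepsilon/c_0$. Since $|j^2-j'^2|\ge|d|$, \eqref{meas} follows.

For each $l$ there are at most $l^{2N-1}$ pairs with $l'\le l$. Take $\varepsilon=c\,l^{-2N-2}$ in \eqref{meas}. The exceptional sets have total measure at most $Cc\sum_l l^{-2}$, which is less than $1$ for small $c$. Any $\mathbf b$ outside their union gives \eqref{sep}, because all $\lambda_\iota\ge1$.
\end{proof}

We now perturb the coupling so that, seen from $\omega$, a whole block of eigenfunctions acts through a single scalar function of time. The coefficients $1/(\Lambda_{\iota'}-\Lambda_\iota)$ below are suggested by the rank one commutator identity for Calogero--Moser matrices.

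\begin{proof}[Proof of Theorem \ref{t3}]
Let $L_0$ be a large integer. Put $L_{k+1}=L_k^2$ if $N\ge4$, and $L_{k+1}=2L_k$ if $N\le3$. Let
\[
\cI_k=\{\iota\in\cI:\ L_k\le l<L_{k+1}\},\qquad F_k=\sum_{\iota\in\cI_k}u_\iota .
\]
Then $\#\cI_k\le L_k^{2N}$ and $\|F_k\|\le L_k^N$. For $\iota\in\cI_k$, define
\[
v_\iota=\sum_{\iota'\in\cI_k\setminus\{\iota\}}\frac{u_{\iota'}}{\Lambda_{\iota'}-\Lambda_\iota},\qquad
e_\iota=(A-\Lambda_\iota)(\zeta v_\iota),\qquad w_\iota=(1-\zeta)v_\iota .
\]
By Lemma \ref{l:dom}, $\|e_\iota\|\le CL_k^C2^{-L_k}$, with $C$ independent of $k$ and $L_0$. Set
\[
K(x,x')=\sum_k\sum_{\iota\in\cI_k}u_\iota(x)e_\iota(x').
\]
Then $\|K\|^2_{L^2}=\sum\|e_\iota\|^2\le\delta^2$ if $L_0$ is large. In particular, (H2) holds with $G_2=\Omega$ and $a_0=1-\delta$.

We have $a_{21}^*u_\iota=u_\iota+e_\iota$ and $(A-\Lambda_\iota)v_\iota=F_k-u_\iota$. Therefore $w_\iota\in D(A)$ satisfies
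\begin{equation}\label{key}
(A-\Lambda_\iota)w_\iota+a_{21}^*u_\iota=F_k,\qquad w_\iota=0\ \text{ in }\omega\qquad(\iota\in\cI_k).
\end{equation}
Fix $k$ and real numbers $c_\iota$ $(\iota\in\cI_k)$. Put $\eta(t)=\sum c_\iota e^{-\Lambda_\iota t}$ and
\[
\psi_1(t)=\sum c_\iota e^{-\Lambda_\iota t}w_\iota-\int_0^t\eta(s)e^{-(t-s)A}F_k\,ds,\qquad
\psi_2(t)=\sum c_\iota e^{-\Lambda_\iota t}u_\iota .
\]
By \eqref{key}, $\psi_t+P\psi=0$. Only the integral term contributes to $\psi_1$ in $\omega$, so
\begin{equation}\label{tiny}
\|\psi_1\|_{L^2(\omega\times(0,T))}\le TL_k^N\|\eta\|_{L^2(0,\infty)} .
\end{equation}

Let $\Lambda_*\ge L_k^4$ be the least eigenvalue of the block, and give it the coefficient $1$. By orthogonality, $\|\psi(T)\|\ge e^{-\Lambda_*T}$. The eigenvalues of the block are distinct. By the classical M\"untz distance formula \cite[Section 4.2]{BE}, the other coefficients can be chosen so that
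\[
\|\eta\|_{L^2(0,\infty)}=\frac1{\sqrt{2\Lambda_*}}\prod_{\Lambda_\iota\ne\Lambda_*}\frac{\Lambda_\iota-\Lambda_*}{\Lambda_\iota+\Lambda_*}\le e^{1-\Lambda_*\mathcal S_k},
\qquad\mathcal S_k:=\sum_{\iota\in\cI_k}\frac1{\Lambda_\iota}.
\]
There are $l^{N-1}$ indices with first entry $l$. From \eqref{obs}, \eqref{tiny} and \eqref{small} we conclude that, for all $k$ and $T$,
\begin{equation}\label{low}
\cC(T)\ge\frac{\exp(\Lambda_*(\mathcal S_k-T))}{e\,TL_k^N},\qquad\mathcal S_k\ge c\sum_{L_k\le l<L_{k+1}}l^{N-5}.
\end{equation}

If $N\ge4$, then $\mathcal S_k\ge c\log L_k\to\infty$. Letting $k\to\infty$ in \eqref{low} proves (i).

If $N\le3$, then $\mathcal S_k\ge c_1L_k^{N-4}$. For small $T$, take the largest $k$ with $c_1L_k^{N-4}\ge2T$. Then $L_k\ge cT^{-1/(4-N)}$ and $\Lambda_*(\mathcal S_k-T)\ge c_1L_k^N/2$. Thus \eqref{low} proves (ii).
\end{proof}

\begin{remark}
By Proposition \ref{p:haut}, these examples satisfy \eqref{haut} with $\beta=1$. Hence, for $N\ge4$, even this estimate does not imply null controllability. Part (ii) of Theorem \ref{t1} fails for them as well, whenever the leader and the followers all act inside the ball $\omega$.
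\end{remark}

\end{document}
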